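\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\begin{document}

\title{The High-SNR Sum Capacity of the Non-Degenerate Gaussian Interference Relay Channel\\ with Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the real Gaussian interference channel with two users and a causal full-duplex relay, where the gains are fixed and the transmit power $P$ grows. The channel is assumed to be non-degenerate, meaning that its eight gains and four $2\times2$ minors are nonzero. Under strong interference, the sum capacity is determined up to a term that vanishes as $P\to\infty$, however strong or weak the relay links are. The converse sharpens a sum-rate bound of Chaaban and Sezgin. It is met by a new scheme in which the relay's quantization index is aligned with the interfering symbol at each receiver. Decoding both messages at both receivers, which is optimal without the relay, turns out to be strictly suboptimal. Under mixed and weak interference, the high-SNR gap in the sum-rate is at most half a bit and one bit, respectively. It is zero under an explicit condition that makes one receiver the bottleneck.
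\end{abstract}

\section{Introduction}

A relay shared by two interfering links can serve several purposes. It can beamform with the sources, describe its observation to the receivers, and cancel interference. The first two roles are already present in the relay channel \cite{CoverElGamal}. The smallest network with all three is the interference channel (IC) with a causal full-duplex relay (IC-FDR) \cite{SahinErkip}. The relay adds no degrees of freedom to this network \cite{CadambeJafar}, so for fixed nonzero gains the sum capacity is $\frac12\log P+O(1)$. At high SNR, the whole benefit of the relay therefore lies in the bounded term.

Chaaban and Sezgin \cite{ChaabanSezgin} bounded this term from above in closed form. For certain symmetric channels, they also gave achievable rates within a finite gap of their bounds, a gap that depends on the gains. The generalized degrees of freedom (GDoF) of the symmetric IC-FDR were later found in \cite{ChaabanSezginGDoF} and \cite{Gherekhloo}. Bassi, Piantanida and Yang \cite{Bassi} obtained the capacity region within a constant gap when the relay hears only one source. None of these approximations identifies the bounded term. Exact results under strong interference are known for variants of the model, such as a relay with unlimited power \cite{TianYener}, a relay without delay \cite{ChangChung}, and physically degraded channels \cite{Maric}.

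In this paper, we find the bounded term for every non-degenerate IC-FDR with strong interference. Non-degeneracy (Definition \ref{Def:ND}) excludes an explicit set of gains of measure zero. Strong interference has its usual meaning, $|h_{21}|\geq|h_{22}|$ and $|h_{12}|\geq|h_{11}|$, and does not involve the relay links. The general formula is given in Theorem \ref{Thm:Strong}. Consider for example a symmetric channel with positive direct, cross, source-relay and relay-destination gains $h_d,h_c,h_{sr},h_r$. If $h_c>h_d$, its sum capacity is
\begin{equation}
\label{Intro}
\frac12\log\Big(P\big(h_d^2+h_c^2+h_r^2+\sqrt2\,h_r(h_d+h_c)\big)\Big)+\frac12\log\Big(1+\frac{h_{sr}^2}{h_c^2}\Big)+o(1).
\end{equation}
The first term is the most that can be delivered if both receivers decode both messages. The second term appears in \cite[Theorem 1]{ChaabanSezgin} as the price of a genie, and it is the reason why the gap in that paper is not universal. We show that all of it is achievable.

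The converse uses known techniques, and our main contribution is the transmit strategy. The strategy applies to all non-degenerate channels. As $P\to\infty$, it comes within one bit of the upper bound under weak interference and within half a bit under mixed interference. It meets the bound in parts of both regimes. All limits are taken with the gains fixed, and we do not claim that the convergence is uniform in the gains.

We use the following notation. Logarithms are binary, $C(x)=\frac12\log(1+x)$, $\eta=\frac12\log(2\pi e)$, $\bar\alpha=1-\alpha$, $x^+=\max\{x,0\}$, and $\rnd{x}=\lfloor x+\frac12\rfloor$. We write $x^n$ for $(x(1),\dots,x(n))$. The indices $j$ and $k$ always satisfy $\{j,k\}=\{1,2\}$, while $t\in\{1,2\}$ is a free index.

\section{Model}

Source $t$ has a uniformly distributed message $m_t$ of rate $R_t$ for receiver $t$, and the two messages are independent. At time $i$, the receivers and the relay observe
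\begin{align*}
Y_k(i)&=h_{1k}X_1(i)+h_{2k}X_2(i)+h_{rk}X_r(i)+Z_k(i),\qquad k=1,2,\\
Y_r(i)&=h_{1r}X_1(i)+h_{2r}X_2(i)+Z_r(i).
\end{align*}
All noise samples are independent $\mathcal N(0,1)$ variables. The eight gains are nonzero real numbers of either sign. The relay sends $X_r(i)=f_i(Y_r^{i-1})$, and each of the three inputs satisfies $\frac1n\sum_{i=1}^n\Ex[X(i)^2]\leq P$.

Achievability is defined by a vanishing average error probability. Let $C_\Sigma(P)$ be the supremum of the achievable values of $R_1+R_2$. Let $C_{\rm sym}(P)$ be the supremum of the rates $R$ for which $(R,R)$ is achievable.

\begin{definition}
\label{Def:ND}
The IC-FDR is non-degenerate if, for $k=1,2$,
\begin{align}
h_{kk}h_{rj}&\neq h_{kj}h_{rk},\label{ND1}\\
h_{kk}h_{jr}&\neq h_{jk}h_{kr}.\label{ND2}
\end{align}
The interference is strong, mixed or weak if both, one or none of $|h_{21}|\geq|h_{22}|$ and $|h_{12}|\geq|h_{11}|$ hold.
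\end{definition}

For $\rho=(\rho_1,\rho_2)$ with $\|\rho\|\leq1$, define
\begin{align}
S_k(\rho)&\triangleq h_{1k}^2+h_{2k}^2+h_{rk}^2+2h_{rk}(\rho_1h_{1k}+\rho_2h_{2k})\nonumber\\
&=\sum_{t}(h_{tk}+\rho_th_{rk})^2+h_{rk}^2(1-\|\rho\|^2).\label{Sk}
\end{align}
For $G=(G_1,G_2)\in\mathbb R^2$, define
\[
\Phi(G)\triangleq\max_{\|\rho\|\leq1}\ \min_{k}\Big\{\tfrac12\log S_k(\rho)+G_k\Big\}.
\]
The function $\Phi$ is nondecreasing in each argument and satisfies $\Phi(G_1+c,G_2+c)=\Phi(G)+c$. In particular, it is continuous.

\section{Known Upper Bounds}

For generic gains the cut-set bound grows like $\log P$. The following bound has the correct growth $\frac12\log P$.

\begin{lemma}[{\cite[Theorem 1]{ChaabanSezgin}}]
\label{Lem:Known}
\[
C_\Sigma(P)\leq\max_{\|\rho\|\leq1}C\big(PS_1(\rho)\big)+C\Big(\frac{h_{2r}^2}{h_{21}^2}\Big)+C\Big(\frac{h_{22}^2P}{1+\max\{h_{21}^2,h_{2r}^2\}P}\Big).
\]
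\end{lemma}

The same holds with the users exchanged. Further genie-aided bounds, designed for the GDoF of the symmetric channel, can be found in \cite{ChaabanSezginGDoF,Gherekhloo}. We use Lemma \ref{Lem:Known} only for comparison.

\section{A Tighter Upper Bound}

The next bound adapts an argument of H{\o}st-Madsen \cite{HostMadsen} for cooperative ICs to the present channel. See also Tuninetti \cite{Tuninetti} for a general form of that argument. Define
\[
\gamma_k\triangleq\sqrt{\max\{h_{jj}^2,h_{jk}^2\}+h_{jr}^2},\qquad \Gamma_k\triangleq\log\frac{\gamma_k}{|h_{jk}|},\qquad\Gamma=(\Gamma_1,\Gamma_2).
\]

\begin{theorem}
\label{Thm:Upper}
For every $P>0$,
\[
C_\Sigma(P)\leq\max_{\|\rho\|\leq1}\ \min_k\Big\{C\big(PS_k(\rho)\big)+C(\gamma_k^2P)-C(h_{jk}^2P)\Big\}.
\]
\end{theorem}

\begin{proof}
Given a code of length $n$, put $\rho_t=\frac1{nP}\sum_i\mathrm{Cov}(X_t(i),X_r(i))$. The sources are independent, so the Cauchy--Schwarz inequality gives
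\[
P\|\rho\|^2=\frac1n\sum_i\mathrm{Cov}\big(\rho_1X_1(i)+\rho_2X_2(i),X_r(i)\big)\leq P\|\rho\|.
\]
Hence $\|\rho\|\leq1$. The average variance of $Y_k(i)$ is at most $1+PS_k(\rho)$, and therefore
\begin{equation}
\label{MaxEnt}
h(Y_k^n)-n\eta\leq nC\big(PS_k(\rho)\big),\qquad k=1,2.
\end{equation}

We prove the bound for $k=1$. The case $k=2$ is analogous and uses the same $\rho$. The error probability of each receiver is unaffected by the correlation between $Z_1$ and $Z_2$. With $\mu=\max\{|h_{21}|,|h_{22}|\}$, we may thus assume that
\[
Z_t=\frac{h_{2t}}{\mu}Z_0+\sqrt{1-\frac{h_{2t}^2}{\mu^2}}\,Z_t',\qquad t=1,2,
\]
where $Z_0,Z_1',Z_2',Z_r$ are independent and $\mathcal N(0,1)$. Let $Y_0=\mu X_2+Z_0$ and $F_i=(m_1,Y_0^{i-1},Y_r^{i-1},(Z_1')^{i-1})$. Then $F_i$ determines $Y_1^{i-1}$, $X_1(i)$ and $X_r(i)$. Moreover, $Y_2^n$ is a function of $(m_1,Y_0^n,Y_r^n)$ and the independent noise $(Z_2')^n$. Fano's inequality gives
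\begin{align*}
nR_1-o(n)&\leq h(Y_1^n)-\sum_ih\big(h_{21}X_2(i)+Z\,|\,F_i\big),\\
nR_2-o(n)&\leq I\big(m_2;Y_0^n,Y_r^n,(Z_1')^n\,|\,m_1\big)=\sum_ih\big(\gamma_1X_2(i)+Z\,|\,F_i\big)-n\eta,
\end{align*}
where $Z\sim\mathcal N(0,1)$ is independent of everything else. The equality follows from the chain rule and maximal ratio combining of $Y_0(i)$ and $Y_r(i)$.

Put $O=\gamma_1X_2(i)+Z$ and $O'=(h_{21}/\gamma_1)O+\sqrt{1-h_{21}^2/\gamma_1^2}\,Z'$, with a further independent $Z'\sim\mathcal N(0,1)$. The difference of the two $i$th summands is
\[
h(O|F_i)-h(O'|F_i)=h(O|O',F_i)-h(O'|O)\leq C(\gamma_1^2p_i)-C(h_{21}^2p_i),
\]
where $p_i=\Ex[X_2(i)^2]$. Here we bounded $h(O|O',F_i)$ by the Gaussian entropy of the least linear estimation error. The right-hand side is concave and increasing in $p_i$. Adding the two rate bounds and using (\ref{MaxEnt}) completes the proof.
\end{proof}

\begin{corollary}
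\label{Cor:Upper}
$\limsup_{P\to\infty}\big(C_\Sigma(P)-\frac12\log P\big)\leq\Phi(\Gamma)$.
\end{corollary}

Theorem \ref{Thm:Upper} is strictly tighter than Lemma \ref{Lem:Known} for every $P>0$. This follows by a termwise comparison, since
\[
C(\gamma_1^2P)-C(h_{21}^2P)=C\Big(\frac{h_{2r}^2P}{1+h_{21}^2P}\Big)+C\Big(\frac{(h_{22}^2-h_{21}^2)^+P}{1+(h_{21}^2+h_{2r}^2)P}\Big).
\]

\section{An Achievable Sum-Rate}

Our scheme has a combining vector $u_k=(c_k,s_k)$ of unit length for each receiver and a splitting parameter $\alpha_t\in[0,1]$ for each source. Let
\[
v_{tk}\triangleq(h_{tk},h_{tr}),\qquad a_{tk}\triangleq u_k\cdot v_{tk}=c_kh_{tk}+s_kh_{tr},
\]
and define
\begin{equation}
\label{Gstar}
G_k^\star\triangleq\frac12\log\frac{\bar\alpha_ja_{jk}^2+\alpha_j\bar\alpha_ka_{jj}^2}{h_{jk}^2},\qquad k=1,2.
\end{equation}

\begin{theorem}
\label{Thm:Ach}
For a non-degenerate IC-FDR, the limit
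\[
C_\infty\triangleq\lim_{P\to\infty}\Big(C_\Sigma(P)-\tfrac12\log P\Big)
\]
exists and is finite, and $C_\Sigma(P)-2C_{\rm sym}(P)\to0$. Moreover, $C_\infty\geq\Phi(G^\star)$ for every choice of $u_1,u_2,\alpha_1,\alpha_2$ for which $G_1^\star$ and $G_2^\star$ are finite.
\end{theorem}

The scheme has two layers. The inner layer does not depend on $P$, and it produces the terms $G_k^\star$. The outer layer carries common messages, and it raises the output entropy of each receiver to the limit (\ref{MaxEnt}) without disturbing the inner layer. The next definition connects the two.

\begin{definition}
An inner scheme of length $L$ consists of independent random vectors $\tX_1,\tX_2\in\mathbb R^L$ and causal relay maps $f_1,\dots,f_L$, such that the three transmit signals have finite second moments. No power constraint is imposed. If $\tY_1,\tY_2,\tY_r$ are the resulting outputs, the surplus of the scheme is the pair $G=(G_1,G_2)$ given by
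\[
LG_k\triangleq I(\tX_j;\tY_j)-h(\tY_k|\tX_k)+L\eta.
\]
\end{definition}

Writing $I_t=I(\tX_t;\tY_t)$, we have
\begin{equation}
\label{Surplus}
I_1+I_2=h(\tY_k)-L\eta+LG_k,\qquad k=1,2.
\end{equation}
Thus $G_k$ is the amount by which the sum-rate of the inner scheme exceeds the entropy that it occupies at receiver $k$.

We will use two standard facts.
\begin{itemize}
\item[(F1)] An integer-valued $K$ satisfies $H(K|F)\leq\eta+\frac12\log\big(\Ex[(K-g(F))^2]+\frac1{12}\big)$ for every real function $g$ \cite{CoverThomas}. Also, $H(K)\to0$ if $\Ex[K^2]\to0$, by comparison of $|K|$ with a geometric variable of the same mean.
\item[(F2)] Let $T_m\to T$ in mean square in a fixed dimension, and let $Z$ be a standard Gaussian vector independent of $(T_m,T,F)$. Then $h(T_m+Z|F)\to h(T+Z|F)$. This follows from the Wasserstein continuity of the entropy of Gaussian-smoothed laws \cite{PolyanskiyWu}, applied conditionally on $F$, and the Cauchy--Schwarz inequality.
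\end{itemize}

\subsection{The inner layer}

The relay quantizes its observation finely. Receiver $k$ is then given its own source's symbol, together with the sum of the quantization index and the interfering symbol. It is not given the two summands separately, as this would increase $h(\tY_k|\tX_k)$.

Conveying only a sum of indices goes back to K\"orner and Marton \cite{KornerMarton}, with lattice versions in \cite{Krithivasan,NazerGastpar,SongDevroye}. The last slot of the scheme uses interference neutralization \cite{Mohajer,Gherekhloo}. The Gaussian components below play the role of the private signals in \cite{HanKobayashi,ETW}.

\begin{lemma}
\label{Lem:Inner}
Assume (\ref{ND1}), and let $G^\star$ in (\ref{Gstar}) be finite. For every $\epsilon>0$ there is an inner scheme with $G_k\geq G_k^\star-\epsilon$ for $k=1,2$.
\end{lemma}

\begin{proof}
By continuity of (\ref{Gstar}), we may assume that $s_k\neq0$, $a_{jk}\neq0$ and $0<\alpha_k<1$ for $k=1,2$. The scheme has $L=\ell+2$ slots.

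\emph{Step 1: the first $\ell$ slots.} These slots are i.i.d., so we omit the time index. Fix $\Delta>0$ and an integer $N$. Source $j$ sends $U_j+T_j$, where
\[
U_j=-\frac{s_k\Delta}{a_{jk}}K_j,\qquad K_j\sim\mathrm{Unif}\{0,\dots,N-1\},\qquad T_j\sim\mathcal N(0,q_j),\qquad q_j=\frac{\alpha_j}{\bar\alpha_ja_{jk}^2},
\]
and $K_1,K_2,T_1,T_2$ are independent. The relay is silent and stores $K_r=\rnd{\tY_r/\Delta}$. Thus $\Delta K_r=\tY_r+e_r$ with $|e_r|\leq\Delta/2$.

Let $M_k=K_r+K_j$. Since $s_k\Delta K_j=-a_{jk}U_j$, the symbol $U_j$ cancels in the combination
\begin{align}
O_k&\triangleq c_k\tY_k+s_k\Delta M_k-a_{kk}U_k\nonumber\\
&=a_{kk}T_k+a_{jk}T_j+(c_kZ_k+s_kZ_r)+s_ke_r.\label{Ok}
\end{align}
The noise $c_kZ_k+s_kZ_r$ has unit variance. Step 2 will deliver $(K_k,M_k)$ to receiver $k$, so the relevant quantity per slot is
\[
g_k\triangleq I(K_j,T_j;\tY_j,K_j,M_j)-H(M_k|\tY_k,K_k,T_k)-h(\tY_k|K_k,T_k)+\eta.
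\]
We bound its three terms. Below, $o_\Delta(1)$ tends to zero as $\Delta\to0$, uniformly in $N$.

The variable $O_j$ is a function of $(\tY_j,K_j,M_j)$, and $T_j$ is independent of $K_j$. Hence the first term is at least $\log N+I(T_j;O_j)$. For every real $b$ we have $I(T_j;O_j)\geq\frac12\log\big(q_j/\Ex[(T_j-bO_j)^2]\big)$. Choosing the $b$ that is optimal when $e_r=0$ gives
\begin{equation}
\label{Term1}
I(K_j,T_j;\tY_j,K_j,M_j)\geq\log N+C\Big(\frac{a_{jj}^2q_j}{1+a_{kj}^2q_k}\Big)-o_\Delta(1).
\end{equation}

By (\ref{Ok}), the integer $M_k$ differs from a function of $(\tY_k,K_k,T_k)$ by
\[
\frac{a_{jk}T_j+c_kZ_k+s_kZ_r+s_ke_r}{s_k\Delta}.
\]
Fact (F1) therefore gives
\begin{equation}
\label{Term2}
H(M_k|\tY_k,K_k,T_k)\leq\eta+C(a_{jk}^2q_j)-\log|s_k\Delta|+o_\Delta(1).
\end{equation}

The third term equals $h(h_{jk}U_j+h_{jk}T_j+Z_k)$. The variable $h_{jk}U_j$ lies in an interval $\mathcal I$ of length $w=N|h_{jk}s_k\Delta/a_{jk}|$. Entropy is at most the cross-entropy with the density proportional to $\exp(-\mathrm{dist}(y,\mathcal I)/\sqrt w)$. Thus
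\begin{equation}
\label{Term3}
h(\tY_k|K_k,T_k)\leq\log(w+2\sqrt w)+\frac{\log e}{\sqrt w}\,\Ex|h_{jk}T_j+Z_k|=\log w+o_N(1),
\end{equation}
where $o_N(1)\to0$ as $N\to\infty$ with $\Delta$ fixed.

When (\ref{Term1})--(\ref{Term3}) are combined, $\log N$ and $\log|s_k\Delta|$ cancel. This leaves
\[
g_k\geq\log\Big|\frac{a_{jk}}{h_{jk}}\Big|-C(a_{jk}^2q_j)+C\Big(\frac{a_{jj}^2q_j}{1+a_{kj}^2q_k}\Big)-o_\Delta(1)-o_N(1).
\]
Since $1+a_{jk}^2q_j=1/\bar\alpha_j$ and $1+a_{kj}^2q_k=1/\bar\alpha_k$, the first three terms add up to $G_k^\star$. Fix $\Delta$ and then $N$ such that $g_k\geq G_k^\star-\epsilon/4$ for both $k$.

Finally, clip $K_r$ to $[-K_{\max},K_{\max}]$. By (F1), the entropy of the clipping error tends to zero as $K_{\max}\to\infty$. Clipping changes $g_k$ by at most twice this entropy. From now on, we may thus assume that $|K_r|\leq K_{\max}$ and $g_k\geq G_k^\star-\epsilon/2$.

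\emph{Step 2: the last two slots.} Take an integer $Q>2(N+K_{\max})$. Each node packs its $\ell$ indices into one integer,
\[
\kappa_x=\sum_{i=1}^{\ell}K_x(i)Q^{i-1},\qquad x\in\{1,2,r\}.
\]
Then $\kappa_k$ is in one-to-one correspondence with $K_k^\ell$, and $\kappa_r+\kappa_j$ with $M_k^\ell$. Let
\[
\beta_j=\frac{h_{rk}}{h_{jk}},\qquad b_j=h_{jr}\beta_j,\qquad\sigma=b_1\kappa_1+b_2\kappa_2,
\]
and let $\Lambda>0$ be large.

In slot $\ell+1$, source $t$ sends $\Lambda\beta_t\kappa_t$ and the relay sends $\Lambda\kappa_r$. The relay receives $\Lambda\sigma+Z_r$. Since $\sigma$ takes finitely many values, the relay can form the nearest-point estimate $\hat\sigma$. In slot $\ell+2$, source $t$ sends $-\Lambda\beta_tb_t\kappa_t$ and the relay sends $\Lambda\hat\sigma$. Both relay operations are causal. Receiver $k$ observes
\begin{align}
\tY_k(\ell+1)&=\Lambda\big(h_{rk}(\kappa_r+\kappa_j)+h_{kk}\beta_k\kappa_k\big)+Z_k(\ell+1),\label{SlotA}\\
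\tY_k(\ell+2)&=\Lambda\big(b_k(h_{rk}-h_{kk}\beta_k)\kappa_k+h_{rk}(\hat\sigma-\sigma)\big)+Z_k(\ell+2).\label{SlotB}
\end{align}
The coefficient $b_k(h_{rk}-h_{kk}\beta_k)$ is nonzero by (\ref{ND1}).

Let $\Lambda\to\infty$ with $\ell$ fixed. Then $\Pr(\hat\sigma\neq\sigma)\to0$. With vanishing error probability, receiver $k$ recovers $\kappa_k$ from (\ref{SlotB}) and then $\kappa_r+\kappa_j$ from (\ref{SlotA}). The alphabets are finite and do not depend on $\Lambda$, so $H(K_k^\ell,M_k^\ell|\tY_k^L)\to0$ and $H(\hat\sigma-\sigma)\to0$.

The whole input $\tX_t$ is in one-to-one correspondence with $(K_t^\ell,T_t^\ell)$. Given $(\tY_k^\ell,\tX_k,M_k^\ell,\hat\sigma-\sigma)$, the outputs (\ref{SlotA}) and (\ref{SlotB}) are known shifts of two fresh noise samples. Therefore
\begin{align*}
I(\tX_j;\tY_j^L)&\geq\ell\, I(K_j,T_j;\tY_j,K_j,M_j)-o(1),\\
h(\tY_k^L|\tX_k)&\leq\ell\, h(\tY_k|K_k,T_k)+\ell\, H(M_k|\tY_k,K_k,T_k)+2\eta+o(1),
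\end{align*}
where the quantities on the right refer to one slot of Step 1. It follows that $(\ell+2)G_k\geq\ell g_k-o(1)$. Taking first $\ell$ and then $\Lambda$ large proves the lemma.
\end{proof}

The same relay index serves both receivers, although they use different vectors $u_k$. This is possible because $u_k$ is set by the constellation spacing of source $j$, and not by the relay.

\subsection{The outer layer}

The outer layer combines coherent transmission with compression, in the spirit of \cite[Theorem 7]{CoverElGamal}. Its signals are aligned on a lattice at the relay, as in \cite{NazerGastpar,ChaabanSezginGDoF}. The relay can then remove them by rounding and run the inner scheme on the remainder. We need the following case of noisy network coding, in which the relay describes a finite-valued observation without distortion.

\begin{lemma}[{\cite[Theorem 1]{Lim}}]
\label{Lem:NNC}
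Consider a memoryless network with source inputs $V_1,V_2$, a causal relay with input $W$ and finite-valued output $\hat Y_r$, and two receivers with outputs $Y_1,Y_2$ that both decode both messages. Fix a product law for $(V_1,V_2,W)$. Suppose that, for $k=1,2$ and $\mathcal J\subseteq\{1,2\}$,
\begin{align}
\textstyle\sum_{t\in\mathcal J}r_t&<I(V_{\mathcal J},W;Y_k|V_{\mathcal J^c})-H(\hat Y_r|V_1,V_2,W,Y_k),\label{NNC1}\\
\textstyle\sum_{t\in\mathcal J}r_t&<I(V_{\mathcal J};\hat Y_r,Y_k|V_{\mathcal J^c},W)\qquad\text{if }\mathcal J\neq\emptyset.\label{NNC2}
\end{align}
Then there are random codes of rates $(r_1,r_2)$ whose average error probability tends to zero. In these ensembles, the inputs at each time have the given product law.
\end{lemma}

As in \cite{Lim}, the statement extends to a Gaussian $W$ and real outputs $Y_k$ by the usual quantization argument.

\begin{lemma}
\label{Lem:Outer}
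Assume (\ref{ND2}). If an inner scheme has surplus $G$, then
\[
\liminf_{P\to\infty}\Big(2C_{\rm sym}(P)-\tfrac12\log P\Big)\geq\Phi(G).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and $\rho$ with $\|\rho\|<1$. Put $\tau=\sqrt{1-\|\rho\|^2}$ and $\lambda=\frac12\log P$. We choose a quantizer, a frame length $L$ and a lattice spacing $A$, in this order and independently of $P$. Terms written as $O(1)$ are bounded as $P\to\infty$.

\emph{Step 1: parameters.} Let $\xi_0,\xi_1,\xi_2$ be independent and $\mathcal N(0,1)$. Obtain $B_t$ by clipping $\xi_t$ symmetrically and rounding it towards zero to the grid $(\delta/h_{tr})\mathbb Z$. Then $B_t$ takes finitely many values, has mean zero, and has variance at most one. By (\ref{Sk}) and (F2), we can fix $\delta>0$ and the clipping level such that
\begin{equation}
\label{Quant}
h\Big(\sum_t(h_{tk}+\rho_th_{rk})B_t+h_{rk}\tau\xi_0\Big)\geq\eta+\tfrac12\log S_k(\rho)-\epsilon,\qquad k=1,2.
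\end{equation}

Independent repetition of an inner scheme preserves its surplus. Its length $L\geq3$ may therefore be taken as large as needed.

For $A>0$, let $E=(E(1),\dots,E(L))$ with $E(i)=\rnd{\tY_r(i)/A}$. Note that $\tY_r$ does not depend on the relay maps. As $|E(i)|\leq2|\tY_r(i)|/A$, both $\Pr(E\neq0)$ and $H(E)$ tend to zero when $A\to\infty$. Modify the inner scheme by clipping the maps $f_i$ at a high level and applying them to the remainder $\tY_r-AE$ instead of $\tY_r$. If first the level and then $A$ are large, the relay signal changes arbitrarily little in mean square. By (F2), we can ensure that the modified surplus $G'$ satisfies
\begin{equation}
\label{Modified}
G_k'\geq G_k-\epsilon\quad(k=1,2),\qquad\text{and}\qquad H(E)\leq\epsilon.
\end{equation}
From now on, $\tY_k$ and $I_k$ refer to the modified scheme, and $\tX_r$ denotes its bounded relay signal.

It suffices to consider powers $P$ for which $\delta\sqrt P/A$ is an integer. Indeed, the ratio of consecutive such powers tends to one, and $C_{\rm sym}$ is nondecreasing. Let $\nu=\lfloor\sqrt P/\log P\rfloor$, so that $\log\nu=\lambda(1-o(1))$.

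\emph{Step 2: one frame.} The outer input of source $t$ is $V_t=(B_t(i),D_t(i))_{i=2}^L$. Its entries are independent, $B_t(i)$ is distributed as $B_t$, and $D_t(i)$ is uniform on $\{0,\dots,\nu-1\}$. Label the possible vectors $(B_t(i))_{i=2}^L$ by distinct integers $\iota_t\in\{0,\dots,Q_0-1\}$, where $Q_0$ does not depend on $P$. Source $t$ sends
\begin{align*}
X_t(1)&=\tX_t(1)+\frac{A}{h_{tr}}Q_0^{t-1}\iota_t,\\
X_t(i)&=\tX_t(i)+\sqrt P\,B_t(i)+\frac{A}{h_{tr}}D_t(i),\qquad 2\leq i\leq L.
\end{align*}
The relay receives $Y_r(i)=\tY_r(i)+AJ(i)$, with the integers
\[
J(1)=\iota_1+Q_0\iota_2,\qquad J(i)=\sum_t\Big(\frac{\sqrt P\,h_{tr}B_t(i)}{A}+D_t(i)\Big)\quad(i\geq2).
\]
Rounding $Y_r(i)/A$ gives it $J(i)+E(i)$ and the remainder $\tY_r(i)-AE(i)$. From the remainders it computes $\tX_r$ causally. From $J(1)+E(1)$ it reads off estimates $\hat B_t(i)$, using fixed default values if this integer is not a valid pair of labels. The estimates are correct when $E(1)=0$. The relay sends
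\[
X_r(i)=\tX_r(i)+W(i)+\sqrt P\big(\rho_1\hat B_1(i)+\rho_2\hat B_2(i)\big),
\]
where the last term is absent for $i=1$, and $W\sim\mathcal N(0,\tau^2P\,\mathbf I_L)$ is its outer input. Its outer observation is
\[
\hat Y_r=\big((J(i)+E(i))\bmod2\nu\big)_{i=2}^L.
\]

The inner inputs are drawn afresh in each frame. The frames then form a memoryless network as in Lemma \ref{Lem:NNC}, with two properties:
\begin{itemize}
\item[(a)] The inner signals, including $(\tY_1,\tY_2,E)$, are independent of $(V_1,V_2,W)$.
\item[(b)] The difference $Y_k-\tY_k$ is a function of $(V_1,V_2,W,E)$.
\end{itemize}

Each source uses power at most $P(1+o(1))$, since $\nu=o(\sqrt P)$. For large $A$ we have $\Ex[(\rho_1\hat B_1(i)+\rho_2\hat B_2(i))^2]\leq\|\rho\|^2+\epsilon/2$. Hence all three powers are at most $(1+\epsilon)P$ for large $P$.

\emph{Step 3: the cuts.} To bound $h(Y_k)$ from below, condition on $(D_1,D_2,E,\tY_k)$, which is independent of $(B_1,B_2,W)$. If $E(1)=0$, the outputs in slots $2,\dots,L$ are independent, and each is a shift of $\sqrt P$ times the variable in (\ref{Quant}). Given these outputs, slot 1 contributes at least $h(h_{rk}W(1))$. If $E(1)\neq0$, the conditional entropy is at least $h(h_{rk}W)$. With $p=(1-1/L)\Pr(E(1)=0)$, we obtain
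\[
\frac1Lh(Y_k)\geq\lambda+\eta+p\big(\tfrac12\log S_k(\rho)-\epsilon\big)+(1-p)\log|h_{rk}\tau|.
\]
We take $L$ and $A$ large enough that the right-hand side is at least $\lambda+\eta+\frac12\log S_k(\rho)-2\epsilon$.

By (b), $h(Y_k|V_1,V_2,W)\leq h(\tY_k)+H(E)$. Also, $H(\hat Y_r|V_1,V_2,W,Y_k)\leq H(E)$. For $\mathcal J=\{1,2\}$, the right-hand side of (\ref{NNC1}) is therefore at least
\begin{equation}
\label{MainCut}
L\big(\lambda+\eta+\tfrac12\log S_k(\rho)-2\epsilon\big)-h(\tY_k)-2\epsilon.
\end{equation}
For every other $\mathcal J$ it is at least $L\lambda-O(1)$, because $h(Y_k|V_{\mathcal J^c})\geq h(h_{rk}W)$.

Next we show that $H(V_1,V_2|\hat Y_r,Y_k,W)=O(1)$. Reveal $(B_1,B_2,E)$, whose entropy is $O(1)$. Then $\hat Y_r$ determines $D_1(i)+D_2(i)\in\{0,\dots,2\nu-2\}$. Removing all known terms from $Y_k(i)$ leaves
\[
A\Big(\frac{h_{2k}}{h_{2r}}-\frac{h_{1k}}{h_{1r}}\Big)D_2(i)+\tY_k(i).
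\]
The coefficient is nonzero by (\ref{ND2}), and the law of $\tY_k(i)$ does not depend on $P$. By (F1), the remaining entropy of $D_2(i)$ is $O(1)$, which proves the claim. Thus the right-hand side of (\ref{NNC2}) is at least $|\mathcal J|(L-1)\log\nu-O(1)$.

Now set
\[
R=\lambda+\min_k\big\{\tfrac12\log S_k(\rho)+G_k\big\}-6\epsilon,\qquad r_t=\frac{LR}2-I_t.
\]
By (\ref{Surplus}) and (\ref{Modified}), for $k=1,2$,
\[
r_1+r_2\leq L\big(\lambda+\eta+\tfrac12\log S_k(\rho)-5\epsilon\big)-h(\tY_k),
\]
which is less than (\ref{MainCut}). Since $r_t=L\lambda/2+O(1)$ and $L-1>L/2$, the other conditions of Lemma \ref{Lem:NNC} hold for large $P$.

\emph{Step 4: adding the inner rates.} Fix such a $P$. Run the random code of Lemma \ref{Lem:NNC} over $n$ frames, with messages $m_1',m_2'$, and let $\mathcal Q$ denote the randomness of the code. In this step the superscript $n$ counts frames. Given $\mathcal Q$, the triple $(m_1',m_2',E^n)$ determines $V_1^n$, $V_2^n$ and $\hat Y_r^n$, and hence $W^n$. By (b), this triple and $Y_k^n$ determine $\tY_k^n$. Fano's inequality now gives
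\begin{align*}
I(X_k^n;Y_k^n|\mathcal Q)&=I(m_k',\tX_k^n;Y_k^n|\mathcal Q)\\
&\geq I(m_k',\tX_k^n;m_k',\tY_k^n|\mathcal Q)-H(m_1',m_2',E^n|Y_k^n,\mathcal Q)\\
&\geq n\big(r_k+I_k-H(E)\big)-o(n).
\end{align*}
For large $n$ this exceeds $nL(R/2-\epsilon)$.

Given $\mathcal Q$, the relay is a fixed causal map on $nL$ channel uses. Repeating this map turns the network into a memoryless IC without a relay, and its inputs $X_1^n,X_2^n$ are independent. On this IC, use independent random codes, treat interference as noise, and time-share over $\mathcal Q$. User $k$ then achieves $\frac1{nL}I(X_k^n;Y_k^n|\mathcal Q)$. The average powers are those found in Step 2. Consequently,
\[
2C_{\rm sym}\big((1+2\epsilon)P\big)\geq R-2\epsilon.
\]
Let $P\to\infty$ and then $\epsilon\to0$. The supremum over $\|\rho\|<1$ gives $\Phi(G)$, by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Ach}]
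Let $\Phi^*$ be the supremum of $\Phi(G)$ over all inner schemes. By Lemma \ref{Lem:Outer},
\[
\liminf_{P\to\infty}\big(2C_{\rm sym}(P)-\tfrac12\log P\big)\geq\Phi^*.
\]
Since $2C_{\rm sym}\leq C_\Sigma$, Corollary \ref{Cor:Upper} shows that $\Phi^*$ is finite.

Conversely, a code of power $P$ with uniform messages is itself an inner scheme, with some surplus $G$. Fano's inequality, (\ref{Surplus}) and (\ref{MaxEnt}) give
\[
R_1+R_2-o(1)\leq\min_k\big\{C(PS_k(\rho))+G_k\big\},
\]
where $o(1)$ vanishes as the block length grows and the error probability tends to zero. Let $P$ be so large that $\theta=1/(P\min_kS_k(0))<1$. As $S_k$ is affine,
\[
S_k(\bar\theta\rho)=\bar\theta S_k(\rho)+\theta S_k(0)\geq\bar\theta\big(S_k(\rho)+1/P\big).
\]
Hence $C_\Sigma(P)\leq\frac12\log P+\Phi^*-\frac12\log\bar\theta$. It follows that $C_\Sigma(P)-\frac12\log P$ and $2C_{\rm sym}(P)-\frac12\log P$ both tend to $\Phi^*$. Finally, $\Phi^*\geq\Phi(G^\star)$ by Lemma \ref{Lem:Inner}.
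\end{proof}

\subsection{Strong interference}

We can now state the main result.

\begin{theorem}
\label{Thm:Strong}
Consider a non-degenerate IC-FDR with $|h_{21}|\geq|h_{22}|$ and $|h_{12}|\geq|h_{11}|$. As $P\to\infty$ with the gains fixed,
\[
C_\Sigma(P)=\frac12\log\left(P\max_{\|\rho\|\leq1}\min\Big\{\Big(1+\frac{h_{2r}^2}{h_{21}^2}\Big)S_1(\rho),\ \Big(1+\frac{h_{1r}^2}{h_{12}^2}\Big)S_2(\rho)\Big\}\right)+o(1).
\]
The same expansion holds for $2C_{\rm sym}(P)$.
\end{theorem}

\begin{proof}
Take $\alpha_1=\alpha_2=0$ and $u_k=v_{jk}/\|v_{jk}\|$. Then
\begin{equation}
\label{Choice0}
G_k^\star=\log\frac{\|v_{jk}\|}{|h_{jk}|}=C\Big(\frac{h_{jr}^2}{h_{jk}^2}\Big).
\end{equation}
Under strong interference $\gamma_k=\|v_{jk}\|$, so $G^\star=\Gamma$. Corollary \ref{Cor:Upper} and Theorem \ref{Thm:Ach} give $C_\infty=\Phi(\Gamma)$, which is the stated formula.
\end{proof}

Without a relay, it is optimal under strong interference for both receivers to decode both messages \cite{HanKobayashi,Sato}. In the IC-FDR, any code with this property satisfies $n(R_1+R_2)\leq h(Y_k^n)-n\eta+o(n)$ for both $k$. By (\ref{MaxEnt}), its sum-rate is at most $\frac12\log P+\Phi(0,0)+o(1)$. In the setting of Theorem \ref{Thm:Strong}, such codes therefore lose at least $\min_kC(h_{jr}^2/h_{jk}^2)>0$ bits at high SNR, whatever the relay does.

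As an example, take the channel of \cite[Fig.~2]{ChaabanSezgin}, with $h_{11}=h_{22}=h_{r2}=1$, $h_{r1}=h_{12}=2$, $h_{21}=\sqrt5$ and $h_{1r}=h_{2r}=\sqrt{10}$. It satisfies the assumptions of Theorem \ref{Thm:Strong}. The second term of the minimum is largest at $\rho=(2,1)/\sqrt5$, and it is the smaller term there. Hence
\[
C_\infty=\tfrac12\log(21+7\sqrt5)\approx2.598\text{ bits}.
\]
Lemma \ref{Lem:Known} gives about $3.015$ bits, or $2.667$ bits with the users exchanged.

\section{The Symmetric IC-FDR}

Let $h_{11}=h_{22}=h_d$, $h_{12}=h_{21}=h_c$, $h_{1r}=h_{2r}=h_{sr}$ and $h_{r1}=h_{r2}=h_r$, all positive. This channel is non-degenerate exactly when $h_c\neq h_d$. Bounding the minimum by the average gives
\[
\max_{\|\rho\|\leq1}\min_kS_k(\rho)=S^*\triangleq h_d^2+h_c^2+h_r^2+\sqrt2\,h_r(h_d+h_c),
\]
with equality at $\rho_1=\rho_2=1/\sqrt2$. Theorem \ref{Thm:Strong} then yields (\ref{Intro}).

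\begin{corollary}
\label{Cor:Sym}
If $h_c>h_d$, then as $P\to\infty$ both $C_\Sigma(P)$ and $2C_{\rm sym}(P)$ equal
\[
\tfrac12\log(S^*P)+C(h_{sr}^2/h_c^2)+o(1).
\]
\end{corollary}

If $h_c=h_d$, the two receivers are statistically equivalent. Each can then decode both messages, so $C_\Sigma(P)\leq C(S^*P)$. The formula of Corollary \ref{Cor:Sym} thus fails at $h_c=h_d$, and non-degeneracy cannot be dropped from Theorem \ref{Thm:Strong}. A related discontinuity was observed in the deterministic model in \cite{Gherekhloo}.

\section{Gap Analysis}

We now turn to mixed and weak interference, and compare $C_\infty$ with the upper bound $\Phi(\Gamma)$. Recall that $\gamma_k=\max\{\|v_{jj}\|,\|v_{jk}\|\}$.

\subsection{Arbitrary interference strength}

\begin{theorem}
\label{Thm:Gap}
Every non-degenerate IC-FDR satisfies
\[
0\leq\Phi(\Gamma)-C_\infty\leq\min\left\{1,\ \max_kC\Big(\frac{(h_{jj}^2-h_{jk}^2)^+}{h_{jk}^2+h_{jr}^2}\Big)\right\}.
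\]
Under mixed interference, the constant $1$ can be replaced by $\frac12$.
\end{theorem}

\begin{proof}
By Theorem \ref{Thm:Ach}, the gap is at most $\max_k(\Gamma_k-G_k^\star)$ for any choice of the parameters. The choice (\ref{Choice0}) gives the second term of the minimum, which is zero under strong interference.

Under weak interference, take $u_k=v_{kk}/\|v_{kk}\|$ and $\alpha_1=\alpha_2=\frac12$. This puts the private signals at the noise level, as in \cite{ETW}. Then $a_{jj}=\gamma_k$, and (\ref{Gstar}) gives $G_k^\star\geq\Gamma_k-1$.

Under mixed interference, suppose that $|h_{21}|<|h_{22}|$ and $|h_{12}|\geq|h_{11}|$. Then $\gamma_1=\|v_{22}\|$ and $\gamma_2=\|v_{12}\|$. The choice $(\alpha_1,\alpha_2)=(0,1)$ gives
\begin{equation}
\label{Choice1}
G_1^\star=\log\frac{|u_2\cdot v_{22}|}{|h_{21}|},\qquad G_2^\star=\log\frac{|u_2\cdot v_{12}|}{|h_{12}|}.
\end{equation}
Let $u_2$ bisect the smaller angle between the lines spanned by $v_{22}$ and $v_{12}$. It makes an angle of at most $\pi/4$ with each line, so $G_k^\star\geq\Gamma_k-\frac12$ for both $k$.
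\end{proof}

This bound on the high-SNR gap tends to zero as both source-relay gains grow. The finite-power gap bounds in \cite{ChaabanSezgin} that depend on these gains increase with them.

\subsection{One receiver as the bottleneck}

If one receiver has enough spare received power, the inner layer can be tuned entirely to the bound of the other. We state the result with receiver 1 as the bottleneck; the users may be exchanged. The function $S_1$ attains its maximum
\[
S_1^*=\Big(\sqrt{h_{11}^2+h_{21}^2}+|h_{r1}|\Big)^2\qquad\text{at}\qquad\rho^*=\mathrm{sgn}(h_{r1})\frac{(h_{11},h_{21})}{\sqrt{h_{11}^2+h_{21}^2}}.
\]
Let $\omega=\|v_{12}\|^2$ if $|h_{21}|\geq|h_{22}|$, and $\omega=(v_{12}\cdot v_{22})^2/\|v_{22}\|^2$ otherwise.

\begin{theorem}
\label{Thm:Bottleneck}
If the IC-FDR is non-degenerate and
\begin{equation}
\label{Bottleneck}
\frac{\gamma_1^2}{h_{21}^2}S_1^*\leq\frac{\omega}{h_{12}^2}S_2(\rho^*),
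\end{equation}
then, as $P\to\infty$,
\[
C_\Sigma(P)=\frac12\log\Big(PS_1^*\,\frac{\max\{h_{21}^2,h_{22}^2\}+h_{2r}^2}{h_{21}^2}\Big)+o(1).
\]
\end{theorem}

\begin{proof}
Corollary \ref{Cor:Upper} gives $C_\infty\leq\Phi(\Gamma)\leq\frac12\log S_1^*+\Gamma_1$. If $|h_{21}|\geq|h_{22}|$, use the choice (\ref{Choice0}). Otherwise, use (\ref{Choice1}) with $u_2=v_{22}/\|v_{22}\|$. In both cases $G_1^\star=\Gamma_1$ and $G_2^\star=\frac12\log(\omega/h_{12}^2)$, and the latter is finite by (\ref{Bottleneck}). Evaluating at $\rho^*$ and using (\ref{Bottleneck}) gives $\Phi(G^\star)\geq\frac12\log S_1^*+\Gamma_1$. Theorem \ref{Thm:Ach} completes the proof.
\end{proof}

For positive gains we have $\omega>0$ and $S_2(\rho^*)\geq h_{r2}^2$. Condition (\ref{Bottleneck}) then holds for all sufficiently large $h_{r2}$, whatever the other seven gains are. Theorem \ref{Thm:Bottleneck} thus covers open sets of channels with weak and with mixed interference.

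\section{Conclusion}

For every non-degenerate IC-FDR with fixed gains, the sum capacity is $\frac12\log P+C_\infty+o(1)$. We sharpened the sum-rate bound of \cite{ChaabanSezgin} and showed that the sharpened bound gives $C_\infty$ exactly under strong interference, and also under condition (\ref{Bottleneck}). For the remaining non-degenerate channels, it gives $C_\infty$ within half a bit under mixed interference and within one bit under weak interference. The exact value for those channels and the speed of convergence remain open.

\end{document}
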